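\documentclass{scrartcl}
\usepackage[top=2cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rpsd}{\R^{d\times d}_{\mathrm{psd}}}
\newcommand{\Rsym}{\R^{d\times d}_{\mathrm{sym}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\nint}[1]{\langle #1 \rangle}
\renewcommand{\d}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

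\title{Exact and model-independent convergence rates of adaptive discretization algorithms for optimal experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small{\noindent
We study how fast adaptive discretization algorithms approach a nondegenerate optimal design on a continuous design space. For the algorithm without exchange, we show that asymptotically $O(w^{-1}\log^n(2/w))$ iterations suffice per halving of the error, where $n$ is the number of factors and $w$ is the smallest optimal weight. No other property of the model or the criterion enters this bound, and it is optimal up to the logarithm. When the optimal support has a single free coordinate, we compute the exact rate, with and without exchange. It is at most $1/4$ and is an explicit fractal function of one number attached to the problem. For the D-criterion, it equals $1/49$ in the Michaelis--Menten model and $1/9$ in the Emax model. For trigonometric regression on an arc, it oscillates infinitely often between $0$ and $1/4$ as the length of the arc varies.
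}
\end{abstract}

\section{Introduction}

This paper is about the speed of algorithms for locally optimal experimental design. A design is a probability measure $\xi$ on a compact design space $X\subset\R^n$, and its information matrix is
\begin{align}
M(\xi) := \int_X m(x)\d\xi(x) \in \Rpsd .
\end{align}
For a prediction model $f$ with reference parameter $\overline\theta\in\R^d$ and error covariance $\varsigma$, the integrand is $m(x) = D_\theta f(x,\overline\theta)^\top \varsigma^{-1} D_\theta f(x,\overline\theta)$. Given a convex design criterion $\Psi$, one wants to solve
\begin{align}\label{eq:oed}
\Psi^* := \min_{\xi\in\Xi(X)} \Psi(M(\xi)),
\end{align}
where $\Xi(X)$ is the set of all designs. We refer to~\cite{PrPa} for the statistical background.
\smallskip

Adaptive discretization algorithms solve~\eqref{eq:oed} on a finite set $X^k\subset X$, find the point of $X$ at which the solution $\xi^k$ violates the optimality condition most, and add it to the set. The algorithm with exchange, due to Yang, Biedermann and Tang~\cite{YaBiTa13}, discards the points of weight zero. The algorithm without exchange keeps them. Schmid, Seufert and Bortz~\cite{ScSeBo24} proved for both algorithms that the error
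\begin{align}
h_k := \Psi(M(\xi^k))-\Psi^*
\end{align}
is $O(1/k)$, and that it decays linearly if $X$ is finite and $\Psi$ is strongly convex. Their bound on the contraction factor involves the condition number of $\Psi$ and the pyramidal width~\cite{LaJa15} of $m(X)$, and it typically tends to $1$ under grid refinement. Yet they report termination after one and three iterations on grids with $10\,201$ and $808\,020$ points. Convergence and termination for constrained design problems are treated in~\cite{ScEtAl26}.
\smallskip

On continuous domains, linear convergence is known for closely related methods under nondegeneracy assumptions on the solution. See Pieper and Walter~\cite{PiWa21}, Flinth, de Gournay and Weiss~\cite{FlGoWe21}, and Bredies, Carioni, Fanzon and Walter~\cite{BrEtAl24}. These results are upper bounds whose contraction factors depend on Lipschitz, curvature and coercivity constants of the problem. They leave open what the rate actually is, and whether an ill-conditioned model or criterion really slows the algorithms down.

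\subsection{Contributions of this paper}

We address both questions for nondegenerate optimal designs. Our first result (Theorem~\ref{thm:universal}) says that, for the algorithm without exchange, conditioning can only delay the onset of a rate that does not depend on it. Specifically,
\begin{align}\label{eq:intro-universal}
h_k \le 2^{-\lfloor (k-k_0)/T^*\rfloor} \quad (k\ge k_0)
\qquad\text{with}\qquad
T^* = \big\lceil C_n\, w^{-1}\log^n(2/w) \big\rceil .
\end{align}
Here $C_n$ depends only on $n$, and $w$ is the smallest optimal weight of a support point that is not a corner of $X$. All other properties of $m$ and $\Psi$ enter only through $k_0$. The order $1/w$ cannot be improved (Example~\ref{ex:groups}). On a grid with $q+1$ levels per factor, the same argument gives exact termination after $2T^*\log_2 q+O(1)$ iterations (Corollary~\ref{cor:grid}).
\smallskip

Our second result (Theorem~\ref{thm:exact} and Proposition~\ref{prop:generic}) is the exact rate of both algorithms when the optimal support has one free coordinate. For one factor, this means that exactly one support point is interior, as is the case in many standard models. The rate depends on the problem through one number $a\ge 0$, defined in~\eqref{eq:a}. Write $\nint{t}$ for the distance from $t$ to the nearest integer and put
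\begin{align}\label{eq:rho}
\tau := \frac{1}{2+2a},\qquad
N(a) := \inf\{j\ge 1: \nint{2^j\tau}<\tau\},\qquad
\rho(a) := \frac14\bigg(\frac{\nint{2^{N(a)}\tau}}{\tau}\bigg)^{2/N(a)},
\end{align}
the last definition being made when $N(a)<\infty$. We show that $\limsup h_k^{1/k}\le 1/4$ always holds, and that
\begin{align}
\lim_{k\to\infty} h_k^{1/k} = \rho(a)
\end{align}
for almost every $a$ and almost every start close to the optimum. For $a<1/2$ we have $\rho(a)=a^2$, and the limit holds for every non-terminating run. Beyond $1/2$, the function $\rho$ falls from $1/4$ to $0$ and climbs back on each of infinitely many intervals. The complement of these intervals is a null set of Hausdorff dimension one. At the centres of the intervals, the convergence is superlinear. To our knowledge, neither exact rates nor bounds of the form~\eqref{eq:intro-universal} were previously available for these algorithms.
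\smallskip

Several ingredients come from earlier work. Inserted points are counted by packing arguments in~\cite{FlGoWe21} and iterates in~\cite{ScSeBo24}. We remove the problem constants from such a count with the dyadic chaining of Rademacher and Menshov~\cite{KaSa}. It is classical that cutting planes applied to a parabola perform bisection; see~\cite{Wo70} for an early study of cutting-plane rates. Computing rates by renormalizing a search algorithm to an interval map is the method of Pronzato, Wynn and Zhigljavsky~\cite{PrWyZh}. The map that we obtain is a truncated tent map, and the condition $N(a)=\infty$ is known from one-dimensional dynamics, where it describes the external angles $\tau$ of the real slice of the Mandelbrot set~\cite{Za03}.
\smallskip

Our results are asymptotic and assume exact solutions of the subproblems. We do not know whether~\eqref{eq:intro-universal} holds with exchange, or whether its logarithm is needed.

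\subsection{Conventions on notation}

We write $\Rsym$ and $\Rpsd$ for the symmetric and the positive semidefinite matrices, and $|\cdot|$ for the Euclidean and the Frobenius norm. Smooth means infinitely differentiable. The notation $A\asymp B$ stands for $A=O(B)$ and $B=O(A)$. Unless we say otherwise, the implied constants in the proofs depend on $X$, $m$ and $\Psi$, but not on the run or the iteration.

\section{Setting and preliminaries}

In this section, we state the assumptions and the algorithms, and we describe the sensitivity functions of nearly optimal designs.

\subsection{Setting}

\begin{cond}\label{cond:smooth}
\begin{itemize}
\item[(i)] $X\subset\R^n$ is a finite disjoint union of compact axis-parallel boxes with non-empty interiors, and $m: X\to\Rpsd$ is smooth.
\item[(ii)] $\Psi:\Rpsd\to\R\cup\{\infty\}$ is convex and lower semicontinuous, and $\Psi^*<\infty$.
\item[(iii)] There is an open set $\mathcal O\subset\Rsym$ with $\dom\Psi=\mathcal O\cap\Rpsd$, and $\Psi|_{\dom\Psi}$ has a smooth extension to $\mathcal O$ with positive definite second derivative.
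\end{itemize}
\end{cond}

This covers the D-criterion $\Psi_0(M)=-\log\det M$, the A-criterion $\tr M^{-1}$, and their two-stage versions from~\cite{ScSeBo24}. Under Condition~\ref{cond:smooth}, an optimal design exists, and its information matrix $M^*$ is unique. We use the sensitivity function
\begin{align}
\psi(M,x) := D\Psi(M)(m(x)-M) \qquad (M\in\mathcal O,\ x\in X)
\end{align}
and write $\psi^*:=\psi(M^*,\cdot)$. By convexity,
\begin{align}\label{eq:convex}
\Psi(M(\xi))-\Psi(M)\ge \int_X\psi(M,x)\d\xi(x) \qquad (M\in\dom\Psi,\ \xi\in\Xi(X)).
\end{align}
We also use the equivalence theorem~\cite{PrPa}: a design $\xi$ on a compact set $X'\subset X$ with finite criterion value is optimal on $X'$ if and only if $\psi(M(\xi),\cdot)\ge0$ on $X'$. In that case, $\psi(M(\xi),\cdot)$ vanishes on $\supp\xi$.

A coordinate of a point $x\in X$ is called \emph{free} if it lies strictly between the corresponding bounds of the box containing $x$. The next condition is the usual combination of strict complementarity and second-order sufficiency.

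\begin{cond}\label{cond:nondeg}
\begin{itemize}
\item[(i)] $\psi^*$ has finitely many zeros $x_1^*,\dots,x_s^*$ in $X$, and the matrices $m_i:=m(x_i^*)$ are affinely independent. The optimal design $\xi^*=\sum_i w_i\delta_{x_i^*}$, which is then unique, has $w_i>0$ for all $i$.
\item[(ii)] At each $x_i^*$, the partial derivatives of $\psi^*$ in the non-free coordinates are non-zero, and the Hessian $H_i$ of $\psi^*$ in the free coordinates is positive definite.
\item[(iii)] The set $I$ of those $i$ for which $x_i^*$ has a free coordinate is non-empty.
\end{itemize}
\end{cond}

We put $w:=\min_{i\in I}w_i$ and $|z|_i:=(z^\top H_i z)^{1/2}$. The following are the strict algorithms of~\cite{ScSeBo24} with exact subproblem solutions.

\begin{algo}\label{algo}
Input: a tolerance $\eps\ge0$ and a finite set $X^0\subset X$ that carries a design of finite criterion value. For $k=0,1,\dots$, do the following.
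\begin{itemize}
\item[1.] Find an optimal design $\xi^k$ on $X^k$. Put $M_k:=M(\xi^k)$ and $\psi_k:=\psi(M_k,\cdot)$.
\item[2.] Find a minimizer $x^k$ of $\psi_k$ on $X$. If $\psi_k(x^k)\ge-\eps$, stop. Otherwise put
\begin{align*}
X^{k+1}:=X^k\cup\{x^k\}\ \ \text{(without exchange)}
\quad\text{or}\quad
X^{k+1}:=\supp\xi^k\cup\{x^k\}\ \ \text{(with exchange)}.
\end{align*}
\end{itemize}
\end{algo}

We call $g_k:=-\min_X\psi_k$ the \emph{gap}. By~\eqref{eq:convex} and the equivalence theorem, $0\le h_k\le g_k$, and $g_k=0$ if and only if $h_k=0$. A run with $\eps>0$ is an initial part of a run with $\eps=0$, so we take $\eps=0$ unless we say otherwise.

\subsection{Some technical preliminaries}

The first lemma is the standard conditional gradient estimate.

\begin{lm}\label{lm:descent}
Suppose that Condition~\ref{cond:smooth} holds. If iteration $k$ is non-terminal, then $h_{k+1}<h_k$ and $x^k\in\supp\xi^{k+1}$. For all $R,\eta>0$, there is a $k_1$ such that $h_k\le\eta$ for all iterations $k\ge k_1$ of all runs with $h_0\le R$.
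\end{lm}

\begin{proof}
The errors do not increase because $\supp\xi^k\subset X^{k+1}$. So all $M_k$ lie in the compact subset $\{M\in M(\Xi(X)):\Psi(M)\le\Psi^*+R\}$ of $\mathcal O$. The design $(1-\alpha)\xi^k+\alpha\delta_{x^k}$ is supported in $X^{k+1}$. Taylor's formula therefore gives $\alpha_0,C>0$, depending on $R$, with
\begin{align}\label{eq:descent}
h_{k+1}\le h_k+\alpha\psi_k(x^k)+C\alpha^2\qquad(0\le\alpha\le\alpha_0).
\end{align}
Since $\psi_k(x^k)=-g_k\le-h_k$, the error decreases strictly, and it decreases by a fixed amount as long as $h_k>\eta$. If $x^k\notin\supp\xi^{k+1}$, then $\xi^{k+1}$ would be a design on $X^k$ that is better than $\xi^k$, which is impossible.
\end{proof}

Let $U_i$ be the intersection of $X$ with a small open cube centred at $x_i^*$. Let $V_i\subset U_i$ consist of the points that agree with $x_i^*$ in the non-free coordinates of $x_i^*$, and let $\pi_i:U_i\to V_i$ be the coordinate projection. For $i\notin I$, we have $V_i=\{x_i^*\}$ and put $y_i(M):=x_i^*$.

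\begin{lm}\label{lm:local}
Suppose that Conditions~\ref{cond:smooth} and~\ref{cond:nondeg} hold. One can choose pairwise disjoint $U_i$ and an $\eta>0$ such that the following holds whenever $M=M(\xi)$ has error $h:=\Psi(M)-\Psi^*\le\eta$.
\begin{itemize}
\item[(i)] $|M-M^*|=O(\sqrt h)$, and $\xi(U_i)\ge w_i/2$ for all $i$.
\item[(ii)] $\psi(M,\cdot)$ is at least $-1$ on $X$ and positive outside $\bigcup_i U_i$. Moreover, $\psi(M,x)>\psi(M,\pi_ix)$ for $x\in U_i\setminus V_i$.
\item[(iii)] For $i\in I$, the restriction of $\psi(M,\cdot)$ to $V_i$ has Hessian between $H_i/2$ and $2H_i$, and it has a critical point $y_i(M)\in V_i$. The map $y_i$ is smooth on a neighbourhood of $M^*$ containing all these $M$. In particular,
\begin{align}\label{eq:quad}
\tfrac14|x-y_i(M)|_i^2\le\psi(M,x)-\psi(M,y_i(M))\le|x-y_i(M)|_i^2\qquad(x\in V_i).
\end{align}
\end{itemize}
\end{lm}

\begin{proof}
Since $\psi^*\ge0=\psi^*(x_i^*)$, the inward derivatives of $\psi^*$ in the non-free coordinates are positive at $x_i^*$. Choose the cubes so small that each meets only one box, that these derivatives are positive on $\overline{U_i}$, and that the Hessian of $\psi^*$ along $\overline{V_i}$ lies between $2H_i/3$ and $3H_i/2$.

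Designs whose errors tend to zero converge weakly to $\xi^*$, by compactness of $\Xi(X)$, lower semicontinuity and uniqueness of $\xi^*$. Along such a sequence, $\liminf\xi(U_i)\ge w_i$, and $\psi(M,\cdot)\to\psi^*$ in $C^2(X)$. Together with the implicit function theorem, this gives all claims for small $\eta$, except the first one in~(i). That one holds because $D\Psi(M^*)(M-M^*)\ge0$ and $D^2\Psi$ is uniformly positive definite near $M^*$.
\end{proof}

In particular, if $h_k\le\eta$, then every minimizer of $\psi_k$ on $X$ is one of the points $y_i(M_k)$.

\section{Convergence rates of the adaptive discretization algorithms}

In this section, we prove the model-independent bound and then the exact rate. Conditions~\ref{cond:smooth} and~\ref{cond:nondeg} are assumed throughout.

\subsection{A model-independent convergence rate result}

Consider the iterations whose gap is about $\gamma$. The points inserted in these iterations are about $\sqrt\gamma$ apart. On the other hand, a local minimizer $y_i$ can move much farther than $\sqrt\gamma$ only if the criterion decreases, and the total decrease still available is at most $\gamma$. The next lemma turns this into a count.

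\begin{lm}\label{lm:count}
Let $\gamma>0$, and let $\zeta_0,\dots,\zeta_{T-1}$ be optimal designs on an increasing sequence of finite subsets of $X$. Suppose that each $\zeta_t$ has error at most $\eta$ and that $\psi(M(\zeta_t),\cdot)\ge-\gamma$ on $X$. Write $y_{i,t}:=y_i(M(\zeta_t))$. Suppose further that there are labels $i_0,\dots,i_{T-1}\in I$ with
\begin{align}\label{eq:sep}
|y_{i,t}-y_{i,t'}|_i\ge\sqrt\gamma/2\qquad\text{whenever } t\ne t' \text{ and } i_t=i_{t'}=i.
\end{align}
Then $T\le T^*:=\lceil C_n w^{-1}\log^n(2/w)\rceil$, where $C_n$ depends only on $n$.
\end{lm}

\begin{proof}
We may assume $T\ge2$ and put $\ell:=\lceil\log_2T\rceil$. Let $e_t$ be the error of $\zeta_t$ divided by $\gamma$. By~\eqref{eq:convex}, we have $1\ge e_0\ge\dots\ge e_{T-1}\ge0$. For an interval $J=[t,t']$ with integer endpoints $0\le t<t'\le T-1$, put
\begin{align*}
D_i(J):=|y_{i,t}-y_{i,t'}|_i/\sqrt\gamma .
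\end{align*}
Let $\widehat D_i(J):=D_i(J)$ if $D_i(J)\ge8$, and $\widehat D_i(J):=0$ otherwise.
\smallskip

As a first step, we show that
\begin{align}\label{eq:energy}
\sum_{i\in I}\widehat D_i([t,t'])^2\le\frac{16}{w}(e_t-e_{t'}).
\end{align}
Write $\psi_{(t)}:=\psi(M(\zeta_t),\cdot)$. By~\eqref{eq:convex}, $\gamma(e_t-e_{t'})\ge\int\psi_{(t')}\d\zeta_t$. The integrand is non-negative on $\supp\zeta_t$ because the finite sets increase. Let $x\in\supp\zeta_t\cap U_i$ with $i\in I$. Then $\psi_{(t)}(\pi_ix)\le\psi_{(t)}(x)=0$, so~\eqref{eq:quad} gives $|\pi_ix-y_{i,t}|_i\le2\sqrt\gamma$. If $D:=D_i([t,t'])\ge8$, a second application of~\eqref{eq:quad} yields
\begin{align*}
\psi_{(t')}(x)\ge\psi_{(t')}(\pi_ix)\ge\gamma\big((D-2)^2/4-1\big)\ge\gamma D^2/8 .
\end{align*}
Since $\zeta_t(U_i)\ge w/2$, this proves~\eqref{eq:energy}.
\smallskip

As a second step, we bound the number of long moves. Call the intervals $[j2^r,(j+1)2^r]\subset[0,T-1]$ with $j,r\in\N_0$ dyadic. They have at most $\ell$ different lengths. For each length, the right-hand sides of~\eqref{eq:energy} telescope. Hence
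\begin{align}\label{eq:total}
\sum_{i\in I}\ \sum_{J\text{ dyadic}}\widehat D_i(J)^2\le16\ell/w .
\end{align}
Every interval $[t,t']$ is a union of at most $2\ell$ non-overlapping dyadic intervals $J$. If $D_i([t,t'])\ge32\ell$, the triangle inequality gives $\sum_J\widehat D_i(J)\ge32\ell-8\cdot2\ell=16\ell$ for these intervals. By the Cauchy--Schwarz inequality, it follows that $\sum_J\widehat D_i(J)^2\ge128\ell$.

For each $i\in I$, divide $\{0,\dots,T-1\}$ into consecutive stretches as follows. The first stretch begins at $0$. If a stretch begins at $t$, the next one begins at the first $t'>t$ with $D_i([t,t'])\ge32\ell$, if there is one. For fixed $i$, these intervals $[t,t']$ do not overlap. So by~\eqref{eq:total}, their number, summed over $i$, is at most $1/(8w)$. As $|I|\le1/w$, there are at most $2/w$ stretches altogether.
\smallskip

As a third step, we count. During a stretch for $i$, the points $y_{i,t}$ stay in a $|\cdot|_i$-ball of radius $32\ell\sqrt\gamma$ and dimension at most $n$. By~\eqref{eq:sep} and comparison of volumes, at most $(1+128\ell)^n$ times $t$ in this stretch have the label $i$. Thus
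\begin{align}\label{eq:T}
T\le(2/w)(129\ell)^n .
\end{align}
With constants depending only on $n$, we have $\ell^n=O(\sqrt T)$. So~\eqref{eq:T} gives $T=O(w^{-2})$ and hence $\ell=O(\log(2/w))$. Inserting this into~\eqref{eq:T} finishes the proof.
\end{proof}

\begin{thm}\label{thm:universal}
Suppose that Conditions~\ref{cond:smooth} and~\ref{cond:nondeg} hold, and let $T^*$ be as in Lemma~\ref{lm:count}. For every $R>0$ there is a $k_0$ such that every run of Algorithm~\ref{algo} without exchange with $h_0\le R$ satisfies
\begin{align}
h_k\le2^{-\lfloor(k-k_0)/T^*\rfloor}
\end{align}
in all iterations $k\ge k_0$. With a tolerance $\eps\in(0,1)$, the run stops no later than in iteration $k_0+T^*\lceil\log_2(1/\eps)\rceil$.
\end{thm}

\begin{proof}
Take $k_1$ from Lemma~\ref{lm:descent} and put $k_0:=k_1+s$. In a non-terminal iteration $k\ge k_1$, we have $0<g_k\le1$ and $x^k=y_i(M_k)$ for some $i$, which we use as the label of $k$. No point is inserted twice, so at most $s$ iterations have a label outside $I$.

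Fix $\gamma>0$ and consider the iterations $k\ge k_1$ with a label in $I$ and with $g_k\in(\gamma/2,\gamma]$. If two of them, $k<l$, have the same label $i$, then $x^k\in X^l$. So by~\eqref{eq:quad},
\begin{align}\label{eq:sepproof}
0\le\psi_l(x^k)\le\psi_l(y_i(M_l))+|x^k-y_i(M_l)|_i^2 .
\end{align}
Since $\psi_l(y_i(M_l))=-g_l<-\gamma/2$ and $x^k=y_i(M_k)$, this gives~\eqref{eq:sep}. By Lemma~\ref{lm:count}, there are at most $T^*$ such iterations.

Taking $\gamma=1,1/2,\dots,2^{1-j}$, we see that at most $k_0+jT^*$ iterations of the whole run have $g_k>2^{-j}$. So some iteration $k\le k_0+jT^*$ has $h_k\le g_k\le2^{-j}$. Both claims follow, because the errors decrease.
\end{proof}

Implementations usually search for $x^k$ on a grid. Let $X_q$ be the product grid obtained by dividing each edge of each box of $X$ into $q$ equal parts.

\begin{cor}\label{cor:grid}
Suppose that Conditions~\ref{cond:smooth} and~\ref{cond:nondeg} hold. Run the algorithm without exchange with $X^0\subset X_q$, with $\Psi(M_0)\le\Psi^*+R$, and with $X_q$ in place of $X$ in Step~2. Then it stops at an optimal design on $X_q$ after at most $2T^*\log_2q+C$ iterations, where $C$ depends on $X$, $m$, $\Psi$ and $R$, but not on $q$.
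\end{cor}

\begin{proof}
No point is inserted twice, so we may assume that $q$ is large. We continue to define $h_k$ and $g_k$ with respect to all of $X$, and we let constants depend on $R$. Since $\psi_k(x^k)\le-g_k+O(1/q)$, estimate~\eqref{eq:descent} shows that $h_k\le\eta$ after a bounded number of iterations.

Consider a later non-terminal iteration. Then $x^k\in U_i$ for some $i$. As $\pi_ix^k$ is a grid point too, we even have $x^k\in V_i$. Each $y_j(M_k)$ is within $O(1/q)$ of a grid point in $V_j$. Comparing $x^k$ with these grid points and using~\eqref{eq:quad}, we get
\begin{align}\label{eq:grid}
\psi_k(y_i(M_k))\le\psi_k(x^k)\le-g_k+O(q^{-2})
\qquad\text{and}\qquad
|x^k-y_i(M_k)|=O(1/q).
\end{align}
Hence~\eqref{eq:sepproof} still implies~\eqref{eq:sep} if $\gamma\ge C_1q^{-2}$, for a sufficiently large constant $C_1\ge2$. As in the previous proof, at most $s+2T^*\log_2q$ of the iterations under consideration have $g_k\ge C_1q^{-2}$.

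In the remaining ones, $h_k\le C_1q^{-2}$ and so $|M_k-M^*|=O(1/q)$. By~\eqref{eq:grid} and the smoothness of $y_i$, the point $x^k$ then lies within $O(1/q)$ of $x_i^*$. The number of such grid points is bounded.
\end{proof}

\subsection{Reduction to an interval map}

From now on, we treat the algorithms with and without exchange together, under one more assumption.

\begin{cond}\label{cond:one}
The point $x_1^*$ has exactly one free coordinate, and $x_2^*,\dots,x_s^*$ have none.
\end{cond}

We identify $V_1$ with an interval in such a way that $x_1^*=0$. Primes denote derivatives along $V_1$, and $H:=(\psi^*)''(0)>0$. The bilinear form $Q:=D^2\Psi(M^*)$ is a scalar product on $\Rsym$. Let $m_\perp$ be the component of $m'(0)$ that is $Q$-orthogonal to $\mathcal E:=\spn\{m_i-m_1: 2\le i\le s\}$. We define
\begin{align}\label{eq:a}
a:=\frac{w_1\,Q(m_\perp,m_\perp)}{H},
\end{align}
and we define $\tau$, $N(a)$ and $\rho(a)$ by~\eqref{eq:rho}.

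Put $V:=V_1\cup\{x_2^*,\dots,x_s^*\}$. We call iteration $k$ \emph{local} if $h_k\le\eta$ and $\supp\xi^k\subset V$. In what follows, $\eta$ is decreased finitely many times, in a way that depends only on $X$, $m$ and $\Psi$.

Once $h_k\le\eta$, only points of $V$ are inserted. So if $X^0\subset V$ and $h_0\le\eta$, all iterations are local. In an arbitrary non-terminating run, only finitely many points outside $V$ ever occur. At these points $\psi^*>0$, hence $\psi_k>0$ for large $k$. Therefore all sufficiently late iterations are local.

In a local iteration, $x_2^*,\dots,x_s^*$ belong to $\supp\xi^k$, and $S_k:=\supp\xi^k\cap V_1$ is non-empty. Since $\psi_k$ is strictly convex on $V_1$ and vanishes on $S_k$, this set has one or two points. We call the iteration \emph{unsplit} or \emph{split}, respectively. If the iteration is non-terminal, then $x^k=y_1(M_k)\in V_1$.

\begin{lm}\label{lm:response}
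Let iteration $k$ be local and non-terminal. Let $\overline z$ and $\sigma^2$ be the first and the second moment about $0$ of $\xi^k$ conditioned on $V_1$. Then
\begin{align}\label{eq:response}
h_k\asymp\sigma^2\qquad\text{and}\qquad x^k=-a\overline z+O(\sigma^2).
\end{align}
Moreover, for $u<v$ in $V_1$,
\begin{align}\label{eq:mid}
\begin{split}
\psi_k(u)\le\psi_k(v)\quad&\Longrightarrow\quad x^k\le(u+v)/2+O((v-u)^2),\\
\psi_k(u)\ge\psi_k(v)\quad&\Longrightarrow\quad x^k\ge(u+v)/2-O((v-u)^2).
\end{split}
\end{align}
\end{lm}

\begin{proof}
By~\eqref{eq:convex} and~\eqref{eq:quad}, $h_k\ge\int\psi^*\d\xi^k\ge w_1H\sigma^2/8$. Choose $z\in S_k$ with $|z|\le\sigma$. Moving the first support point of $\xi^*$ to $z$ gives a design on $X^k$ with error $w_1\psi^*(z)+O(z^2)=O(\sigma^2)$. Thus $h_k\asymp\sigma^2$, and $E:=M_k-M^*=O(\sigma)$ by Lemma~\ref{lm:local}.

With $W_i:=\xi^k(V_i)$, Taylor's formula gives
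\begin{align*}
E=W_1\overline z\,m'(0)+\sum_{i=1}^s(W_i-w_i)m_i+O(\sigma^2).
\end{align*}
The sum lies in $\mathcal E$ and is $O(\sigma)$. By affine independence, $W_i-w_i=O(\sigma)$. So the component of $E$ that is $Q$-orthogonal to $\mathcal E$ equals $w_1\overline z\,m_\perp+O(\sigma^2)$. For $i\ge2$, we also have
\begin{align*}
0=\psi_k(x_i^*)-\psi_k(z)=D\Psi(M_k)(m_i-m(z))=-\psi^*(z)+Q(E,m_i-m_1)+O(\sigma^2).
\end{align*}
Hence the component of $E$ in $\mathcal E$ is $O(\sigma^2)$. Since $D\Psi(M^*)m'(0)=(\psi^*)'(0)=0$, we obtain
\begin{align*}
\psi_k'(0)=Q(E,m'(0))+O(\sigma^2)=aH\overline z+O(\sigma^2).
\end{align*}
Now $x^k=y_1(M_k)=O(\sigma)$, and $\psi_k''=H+O(\sigma)$ between $0$ and $x^k$. So $\psi_k'(x^k)=0$ gives the second relation in~\eqref{eq:response}.

Finally, with $c:=(u+v)/2$,
\begin{align*}
\frac{\psi_k(v)-\psi_k(u)}{v-u}=\psi_k'(c)+O((v-u)^2)=\lambda(c-x^k)+O((v-u)^2)
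\end{align*}
for some $\lambda\in[H/2,2H]$. This proves~\eqref{eq:mid}.
\end{proof}

If $a=0$, then $x^k=O(h_k)$. Moving the first support point of $\xi^*$ to $x^k$ then shows $h_{k+1}=O(h_k^2)$, so the convergence is quadratic. We therefore assume $a>0$ from now on.

A \emph{bracket} for a local iteration $k$ is a pair $\{u,v\}\subset X^k\cap V_1$ with $u<0<v$ and $S_k\subset\{u,v\}$. Its \emph{length} is $L:=v-u$, and its \emph{shape} is $p:=\min\{|u|,v\}/L\in(0,1/2]$.

\begin{lm}\label{lm:bracket}
Let iterations $k$ and $k+1$ be local, and let $k$ be non-terminal. Then $k+1$ is terminal if and only if $x^k=0$. If $x^k\ne0$, then $S_k$ contains exactly one point $z_k$ whose sign is opposite to that of $x^k$, and $B_{k+1}:=\{x^k,z_k\}$ is a bracket for $k+1$. Its length $L_{k+1}$ satisfies
\begin{align}\label{eq:gapL}
g_k=\tfrac12HL_{k+1}^2\big(1+O(L_{k+1})\big)\qquad\text{and}\qquad h_k\asymp L_{k+1}^2 .
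\end{align}
If $k$ is unsplit, then $x^k\ne0$, and the shape of $B_{k+1}$ is
\begin{align}\label{eq:reset}
p_{k+1}=\nint{2\tau}+O(L_{k+1}).
\end{align}
\end{lm}

\begin{proof}
If $x^k=0$, then $X^{k+1}\supset\supp\xi^*$, so $k+1$ is terminal. Conversely, if $\xi^{k+1}=\xi^*$, then $x^k\in S_{k+1}=\{0\}$ by Lemma~\ref{lm:descent}.

Suppose that $S_k=\{z\}$. Then $z\ne0$ because $h_k>0$, and $x^k=-az+O(z^2)$ has the opposite sign. Moreover, $|z|/|z-x^k|=1/(1+a)+O(|z|)=2\tau+O(|z|)$, which is~\eqref{eq:reset}.

Suppose next that $S_k=\{u,v\}$ with $u<v$. After a reflection, we may assume $|u|\le v$. Both points are zeros of $\psi_k$, so they are uniformly close to $0$ when $\eta$ is small. By~\eqref{eq:mid}, \eqref{eq:response} and $\overline z\ge u$,
\begin{align}\label{eq:splitineq}
(u+v)/2=x^k+O(v^2)\le-au+O(v^2).
\end{align}
Thus $-(1+2a)u\ge v-O(v^2)$. So in every split iteration, $u<0<v$ and $|u|\asymp v\asymp\sigma$.

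In both cases, $z_k$ is well defined and $L_{k+1}=|z_k|+|x^k|\asymp\sigma$. We have $g_k=\psi_k(z_k)-\psi_k(x^k)$, and $\psi_k''=H+O(\sigma)$ between these two points. This gives~\eqref{eq:gapL}.

It remains to show $S_{k+1}\subset B_{k+1}$. We know that $x^k\in S_{k+1}$. A second point $z'$ of $S_{k+1}$ belongs to $X^k$, and it has the sign of $z_k$ by what we have just proved about split iterations. The function $\psi_k$ is negative strictly between $x^k$ and $z_k$, so $z'\in X^k$ does not lie there. The function $\psi_{k+1}$ is negative strictly between $x^k$ and $z'$, so $z_k\in X^{k+1}$ does not lie there. Hence $z'=z_k$.
\end{proof}

\begin{lm}\label{lm:map}
Let iterations $k$ and $k+1$ be local and non-terminal. Suppose that $k$ has a bracket of sufficiently small length $L_k$ and of shape $p_k$.
\begin{itemize}
\item[(i)] If $k$ is split, then
\begin{align*}
p_k\ge\tau-O(L_k),\qquad \frac{L_{k+1}}{L_k}=\frac12+O(L_k),\qquad p_{k+1}=\nint{2p_k}+O(L_k).
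\end{align*}
\item[(ii)] If $k$ is unsplit, then
\begin{align*}
p_k\le\tau+O(L_k),\qquad \frac{L_{k+1}}{L_k}=\frac{p_k}{2\tau}+O(L_k).
\end{align*}
\end{itemize}
\end{lm}

\begin{proof}
Write $L:=L_k$ and $p:=p_k$. After a reflection, the bracket consists of $u=-pL$ and $v=(1-p)L$. Its midpoint is $(1/2-p)L\ge0$.

(i) By~\eqref{eq:splitineq}, $1/2-p\le ap+O(L)$, which is the first claim. By~\eqref{eq:mid},
\begin{align}\label{eq:splitpoint}
x^k=(1/2-p)L+O(L^2).
\end{align}
So $x^k$ has distance $L/2+O(L^2)$ from both $u$ and $v$, which is the second claim. Finally, $p_{k+1}=\nint{|x^k|/L_{k+1}}=\nint{1-2p}+O(L)$.

(ii) If $S_k=\{v\}$, then $\psi_k(u)\ge0=\psi_k(v)$. By~\eqref{eq:response} and~\eqref{eq:mid}, this gives $-av\ge-O(L^2)$, which is impossible for small $L$ because $v\ge L/2$. So $S_k=\{u\}$ and $x^k=apL+O(L^2)$. Hence $L_{k+1}=(1+a)pL+O(L^2)$. Since $\psi_k(u)\le\psi_k(v)$, relation~\eqref{eq:mid} also gives $ap\le1/2-p+O(L)$.
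\end{proof}

Up to errors of order $L_k$, the shapes thus follow the truncated tent map $p\mapsto\nint{2\max\{p,\tau\}}$. Split iterations are bisection steps. An unsplit iteration resets the shape to $\nint{2\tau}$, whatever it was before.

\subsection{An exact convergence rate result}

We first describe the function $\rho$. Let $\mathcal K:=\{a>0:N(a)=\infty\}$. The structure and size of the corresponding set of angles $\tau$ are known~\cite{Za03}. We include a short proof of what we need.

\begin{lm}\label{lm:windows}
\begin{itemize}
\item[(i)] Let $a>0$ with $N:=N(a)<\infty$, and let $j$ be the integer nearest to $2^N\tau$. Then $\nint{2^i\tau}>\tau$ for $1\le i<N$. Moreover, $a$ lies in the interval $\mathcal W:=\{b>0:|2^N-2j(1+b)|<1\}$, and
\begin{align}\label{eq:window}
N(b)=N\qquad\text{and}\qquad\rho(b)=\tfrac14\,|2^N-2j(1+b)|^{2/N}\qquad(b\in\mathcal W).
\end{align}
\item[(ii)] $\mathcal K$ is a closed subset of $[1/2,\infty)$ of Lebesgue measure zero and Hausdorff dimension one. Between any two points of $\mathcal K$, the function $\rho$ takes every value in $[0,1/4)$.
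\end{itemize}
\end{lm}

\begin{proof}
(i) Put $t:=1/(2+2b)$. The condition $b\in\mathcal W$ says that $|2^Nt-j|<t$, and then $\nint{2^Nt}=|2^Nt-j|$. This settles the case $N=1$. For $N\ge2$, consider the continuous function $F(b):=\min_{1\le i<N}\nint{2^it}-t$. If $F(b)=0$, then the sequence $(\nint{2^it})_{i\ge0}$ is periodic with a period less than $N$, and all its terms are at least $t$. So $b\notin\mathcal W$. Since $F(a)\ge0$, it follows that $F>0$ on all of $\mathcal W$, which proves~(i).

(ii) By~(i), the complement of $\mathcal K$ is open. It contains $(0,1/2)$, where $N=1$. For almost every $\tau$, the sequence $2^i\tau$ is dense modulo one, so $\mathcal K$ is a null set. Between two points of $\mathcal K$ there is therefore a whole interval $\mathcal W$, and~\eqref{eq:window} gives the last claim.

For $r\ge3$, consider the numbers $\omega\in(0,1)$ whose binary expansion consists of blocks of length $r$ that begin with $01$. They form a set of dimension $1-2/r$, and none of them has $r$ consecutive equal digits. Let $\tau:=2^{-r}\omega$. For $i<r$, we have $\nint{2^i\tau}=2^i\tau\ge\tau$. For $i\ge r$, we have $\nint{2^i\tau}\ge2^{-r}>\tau$. So $\mathcal K$ has dimension at least $1-2/r$ for every $r$.
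\end{proof}

The intervals with the simplest formulas are listed in Table~\ref{tab:rho}.

\begin{table}[ht]
\begin{center}
\caption{The period $N(a)$ and the rate $\rho(a)$ on four of the intervals from Lemma~\ref{lm:windows}.}\label{tab:rho}
\begin{tabular}{c c c c c}
\hline
$a$ & $(0,1/2)$ & $(1/2,3/2)$ & $(3/2,11/6)$ & $(5/2,7/2)$\\
\hline
$N(a)$ & $1$ & $2$ & $4$ & $3$\\
$\rho(a)$ & $a^2$ & $|1-a|/2$ & $|10-6a|^{1/2}/4$ & $|6-2a|^{2/3}/4$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{thm}\label{thm:exact}
Suppose that Conditions~\ref{cond:smooth}, \ref{cond:nondeg} and~\ref{cond:one} hold with $a>0$. Consider a non-terminating run of Algorithm~\ref{algo}, with or without exchange.
\begin{itemize}
\item[(i)] We have $h_k\asymp g_k$ for large $k$, and $\limsup_{k\to\infty}g_{k+1}/g_k\le1/4$.
\item[(ii)] Suppose that $N:=N(a)<\infty$ and that infinitely many iterates have exactly $s$ support points. Then eventually every $N$-th iterate has $s$ support points, all others have $s+1$, and
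\begin{align}\label{eq:exact}
\sqrt{g_{k+N}/g_k}=\rho(a)^{N/2}+O(\sqrt{g_k}).
\end{align}
In particular, $h_k^{1/k}\to\rho(a)$. If $\rho(a)=0$, then $h_{k+N}=O(h_k^2)$ for large $k$.
\item[(iii)] Suppose that only finitely many iterates have exactly $s$ support points. Then $g_{k+1}/g_k\to1/4$. This case cannot occur if $a<1/2$.
\end{itemize}
\end{thm}

\begin{proof}
All late iterations are local. By Lemma~\ref{lm:bracket}, they have brackets $B_k$ with $L_k\to0$. In both cases of Lemma~\ref{lm:map}, $L_{k+1}/L_k\le1/2+O(L_k)$. Together with~\eqref{eq:gapL}, this proves~(i).
\smallskip

For~(ii), let $k$ be a late unsplit iteration. We claim that
\begin{align}\label{eq:orbit}
p_{k+i}=\nint{2^i\tau}+O(L_{k+1})\qquad(1\le i\le N).
\end{align}
For $i=1$, this is~\eqref{eq:reset}. Suppose that it holds for some $i<N$. By Lemma~\ref{lm:windows}, $\nint{2^i\tau}>\tau$. As $L_{k+1}$ is small, Lemma~\ref{lm:map}(ii) shows that iteration $k+i$ cannot be unsplit. So it is split, and Lemma~\ref{lm:map}(i) gives~\eqref{eq:orbit} for $i+1$.

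Since $\nint{2^N\tau}<\tau$, relation~\eqref{eq:orbit} and Lemma~\ref{lm:map}(i) show that iteration $k+N$ is unsplit. The argument can now be repeated, which proves the claim on the support sizes. The $N-1$ split iterations in between give $L_{k+N}\asymp L_{k+1}$. Hence, for all late $l$,
\begin{align*}
\frac{L_{l+1}}{L_l}=\frac12+O(L_l)\quad\text{if $l$ is split},
\qquad
\frac{L_{l+1}}{L_l}=\frac{\nint{2^N\tau}}{2\tau}+O(L_l)\quad\text{if $l$ is unsplit}.
\end{align*}
Among any $N$ consecutive late iterations, exactly one is unsplit. Therefore
\begin{align*}
L_{l+N}/L_l=2^{-N}\nint{2^N\tau}/\tau+O(L_l)=\rho(a)^{N/2}+O(L_l).
\end{align*}
By~\eqref{eq:gapL}, this is~\eqref{eq:exact}. The remaining claims in~(ii) follow from $h_k\asymp g_k$.
\smallskip

In case~(iii), all late iterations are split. So $L_{k+1}/L_k\to1/2$, and $g_{k+1}/g_k\to1/4$. Moreover,
\begin{align*}
\tau-o(1)\le p_{k+1}\le1-2p_k+o(1)\le1-2\tau+o(1).
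\end{align*}
Hence $\tau\le1/3$, that is, $a\ge1/2$.
\end{proof}

For $a<1/2$, every non-terminating run thus has the rate $a^2$. We now show that case~(ii) is also the typical one for all other $a\notin\mathcal K$.

\begin{prop}\label{prop:generic}
Suppose that Conditions~\ref{cond:smooth}, \ref{cond:nondeg} and~\ref{cond:one} hold with $a>0$ and $a\notin\mathcal K$. For sufficiently small $r>0$, consider the initial discretizations
\begin{align*}
X^0=\{z,x_2^*,\dots,x_s^*\}\quad(0<|z|<r)
\qquad\text{and}\qquad
X^0=\{u,v,x_2^*,\dots,x_s^*\}\quad(-r<u<0<v<r).
\end{align*}
For every $z$ and for Lebesgue-almost every $(u,v)$, the run either terminates or falls under case~(ii) of Theorem~\ref{thm:exact}. If $\rho(a)>0$, it does not terminate.
\end{prop}

\begin{proof}
We have $X^0\subset V$ and $h_0=O(r^2)$. So all iterations are local, and all brackets $B_k$ have length $O(r)$. For the second kind of start, $B_0:=\{u,v\}$ is a bracket for iteration $0$.
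\smallskip

As a first step, suppose that some non-terminal iteration $k$ is unsplit. The induction for~\eqref{eq:orbit} only needs $L_{k+1}$ to be small. So the periodic pattern continues from $k$ on for as long as the run does. By Lemma~\ref{lm:bracket}, the run can end only after a split iteration $l$ with $x^l=0$. Relation~\eqref{eq:splitpoint} follows from~\eqref{eq:mid} alone, so it applies to $l$ and gives $p_l=1/2-O(r)$. For small $r$, relation~\eqref{eq:orbit} then forces $\nint{2^i\tau}=1/2$ for some $i<N$, and hence $\rho(a)=0$. This proves the claims for the first kind of start. It remains to show that the pairs $(u,v)$ for which all non-terminal iterations are split form a null set.
\smallskip

As a second step, we express a split iteration by a smooth map. Put $m[u,v]:=\int_0^1m'(u+t(v-u))\d t$ and
\begin{align*}
\mathcal A(u,v):=m(u)+\spn\big\{m[u,v],\,m_2-m(u),\dots,m_s-m(u)\big\}.
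\end{align*}
For $u\ne v$, this is the affine hull of $m(u),m(v),m_2,\dots,m_s$. Since $a>0$, the spanning matrices are linearly independent at $u=v=0$. Moreover, $M^*$ is a critical point of $\Psi$ on $\mathcal A(0,0)$, with positive definite second derivative. By the implicit function theorem, $\Psi$ has a unique critical point $\widehat M(u,v)$ on $\mathcal A(u,v)$ near $M^*$ for small $u,v$, and it depends smoothly on $(u,v)$.

Let $Y(u,v):=y_1(\widehat M(u,v))$. If $S_k=\{u,v\}$ with $u\ne v$, then $M_k=\widehat M(u,v)$ because $\psi_k$ vanishes on $\supp\xi^k$. Hence $x^k=Y(u,v)$. The function $Y$ is symmetric. Also, $Y(u,u)=u$ because $D\Psi(\widehat M(u,u))m'(u)=0$. Consequently,
\begin{align}\label{eq:Y}
Y(u,v)=\tfrac12(u+v)+O((v-u)^2)
\qquad\text{and}\qquad
\partial_uY,\ \partial_vY=\tfrac12+O(|v-u|).
\end{align}

As a third step, we study the following iteration on pairs $u_k<0<v_k$. If $Y_k:=Y(u_k,v_k)$ is zero, stop. Otherwise, replace the endpoint that has the sign of $Y_k$ by $Y_k$. By~\eqref{eq:Y}, the lengths satisfy $L_{k+j}\le2^{1-j}L_k$ if $r$ is small. Let $Z_1$ be the set of starting pairs for which this iteration stops. Let $Z_2$ be the set for which it does not stop and all shapes are at least $\tau/2$. Both are Borel sets. By Lemma~\ref{lm:map}(i), it suffices to show that they are null sets. By Fubini's theorem, it suffices to do so on each line parallel to $(1,1)$.

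Take two starting pairs $(u,v)$ and $(u+t,v+t)$ with $t>0$ for which $Y_0,\dots,Y_{k-1}$ have the same signs. Let $\Delta$ denote the value for the second pair minus the value for the first. As long as $\Delta u_j$ and $\Delta v_j$ are positive, \eqref{eq:Y} and the mean value theorem give
\begin{align*}
\Delta Y_j\ge\big(1-O(r2^{-j})\big)\min\{\Delta u_j,\Delta v_j\}.
\end{align*}
For small $r$, induction therefore shows that $\Delta u_k$, $\Delta v_k$ and $\Delta Y_k$ are at least $t/2$.

It follows, first, that each finite sign sequence accounts for at most one point of $Z_1$ on the line. So $Z_1$ meets the line in a countable set. Second, both left endpoints are negative, so $t/2\le\Delta u_k\le L_k\le4r2^{-k}$. Thus the points of the line with the same first $k$ signs lie in a parameter interval of length $8r2^{-k}$.

Choose $P\in\N$ with $2^{1-P}<\tau/2$. Suppose that $Y_k,\dots,Y_{k+P-1}$ have equal signs. Then one endpoint stays fixed during these steps, and so $p_kL_k\le L_{k+P}<\tau L_k/2$. This cannot happen in $Z_2$. So $Z_2$ produces at most $(2^P-1)^j$ sign sequences of length $jP$. Its measure on the line is therefore at most $8r(1-2^{-P})^j$ for every $j$, and hence zero.
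\end{proof}

\section{Application examples}

In this section, we apply the results to the D-criterion and single-response models, where $m=\phi\phi^\top$ with a vector $\phi$ of $d$ regression functions. In all examples, the optimal design has $d$ support points with weights $1/d$. We use the Lagrange basis
\begin{align*}
\lambda(x):=\big(\phi(x_1^*),\dots,\phi(x_d^*)\big)^{-1}\phi(x).
\end{align*}
Replacing $\phi$ by $\lambda$ changes the criterion by a constant, and it affects neither the runs nor the number $a$. In this basis, $m_i=e_ie_i^\top$, the matrix $dM^*$ is the identity, and
\begin{align}
\psi^*=d\,(1-|\lambda|^2),\qquad Q(E,E)=d^2|E|^2 .
\end{align}
Under Condition~\ref{cond:one}, the relation $(\psi^*)'(x_1^*)=0$ gives $\lambda_1'(x_1^*)=0$. So $m'(x_1^*)=e_1\lambda'(x_1^*)^\top+\lambda'(x_1^*)e_1^\top$ has zero diagonal and is orthogonal to $\mathcal E$. Formula~\eqref{eq:a} becomes
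\begin{align}\label{eq:aD}
a=2d\,|\lambda'(x_1^*)|^2/H .
\end{align}
This number does not change under a smooth reparametrization of the factor. In the examples below, the formula for $\psi^*$ verifies both the optimality of the stated design and Condition~\ref{cond:nondeg}.

\subsection{Models with one interior support point}

\begin{ex}[Michaelis--Menten model]
Let $f(x,\theta)=\theta_1x/(\theta_2+x)$ on $[0,b]$, with positive reference parameters. Let $t\in[0,1]$ be proportional to $x/(\overline\theta_2+x)$. The regression functions span the same space as $t$ and $t^2$. For the support $\{1/2,1\}$, we get
\begin{align*}
\lambda=\big(4t(1-t),\,t(2t-1)\big),\qquad\psi^*=2(2t-1)^2(1-t)(1+5t).
\end{align*}
So $H=28$ and $a=1/7$. Every non-terminating run satisfies $g_{k+1}/g_k\to1/49$, whatever $\overline\theta$ and $b$ are.
\end{ex}

\begin{ex}[Quadratic regression and Emax model]\label{ex:quadratic}
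Let $\phi=(1,t,t^2)$ on $[-1,1]$. For the support $\{0,-1,1\}$, we get
\begin{align*}
\lambda=\big(1-t^2,\,t(t-1)/2,\,t(t+1)/2\big),\qquad\psi^*=\tfrac92t^2(1-t^2).
\end{align*}
So $H=9$ and $a=1/3$. Every non-terminating run satisfies $g_{k+1}/g_k\to1/9$. The same holds for the Emax model $\theta_0+\theta_1x/(\theta_2+x)$ on $[0,b]$ with $\overline\theta_1,\overline\theta_2>0$, whose regression functions span the quadratic polynomials in $x/(\overline\theta_2+x)$.
\end{ex}

\begin{ex}[Trigonometric regression on an arc]
Let $\phi=(1,\cos x,\sin x)$ on $[-\beta,\beta]$ with $0<\beta<2\pi/3$. The optimal support is $\{0,-\beta,\beta\}$; see also~\cite{DeMePe02}. With $t:=(1-\cos x)/(1-\cos\beta)$, we get
\begin{align*}
\lambda=\Big(1-t,\ \frac t2-\frac{\sin x}{2\sin\beta},\ \frac t2+\frac{\sin x}{2\sin\beta}\Big),
\qquad
\psi^*=3\,\frac{1+2\cos\beta}{1+\cos\beta}\,t(1-t).
\end{align*}
So $H=3(1+2\cos\beta)/\sin^2\beta$ and $|\lambda'(0)|^2=1/(2\sin^2\beta)$. Formula~\eqref{eq:aD} gives
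\begin{align}
a=\frac1{1+2\cos\beta},
\end{align}
which runs through all of $(1/3,\infty)$. For $\beta<\pi/3$, the rate is $(1+2\cos\beta)^{-2}$. For $\pi/3<\beta<\arccos(-1/6)$, the typical rate is $|\cos\beta|/(1+2\cos\beta)$. On the half circle $\beta=\pi/2$, typical runs terminate or satisfy $h_{k+2}=O(h_k^2)$. As $\beta$ increases further, all remaining intervals of Lemma~\ref{lm:windows} are traversed. In particular, the constant $1/4$ in Theorem~\ref{thm:exact}(i) cannot be lowered.
\end{ex}

\subsection{Models with many interior support points}

\begin{ex}[Polynomial regression]
Let $\phi=(1,x,\dots,x^{d-1})$ on $[-1,1]$ with $d\ge3$. The optimal design has equal weights at the two endpoints and at $d-2$ interior points~\cite{Gu58}. The polynomial $\psi^*$ has degree $2d-2$. So its interior zeros are exactly double, its zeros at the endpoints are simple, and it has no others. Hence Condition~\ref{cond:nondeg} holds with $w=1/d$. By Theorem~\ref{thm:universal}, the algorithm without exchange asymptotically needs at most $Cd\log d$ iterations per halving of the error, with an absolute constant $C$. The same constant works for every one-factor model whose D-optimal design is nondegenerate and has $d$ support points, however ill-conditioned the model is.
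\end{ex}

\begin{ex}[Sharpness of the order $1/w$]\label{ex:groups}
Let $X\subset\R$ consist of $G$ disjoint translates of $[-1,1]$. On each of them, take a quadratic regression with its own three parameters, so that $d=3G$. If a design has mass $W_j$ and conditional design $\xi_j$ on the $j$-th interval, its criterion value is
\begin{align*}
\sum_{j=1}^G\big(-3\log W_j+\Psi_0(M(\xi_j))\big),
\end{align*}
where $M(\xi_j)$ is the $3\times3$ information matrix from Example~\ref{ex:quadratic}. So every iterate has $W_j=1/G$, and on each interval its sensitivity function is $G$ times that of $\xi_j$. Conditions~\ref{cond:smooth} and~\ref{cond:nondeg} hold with $w=1/(3G)$.

Start with a translate of $\{-1,z,1\}$ in each interval, where $z\ne0$ is small. Each iteration then advances the run of Example~\ref{ex:quadratic} by one step in one of the intervals. By Proposition~\ref{prop:generic}, that run does not terminate, and its error after $j$ steps is $9^{-j+o(j)}$. After $k$ iterations, some interval has received at most $k/G$ points. Hence
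\begin{align*}
h_k\ge9^{-k/G+o(k)}=9^{-3wk+o(k)} .
\end{align*}
Since $3\log_29<10$, the number $T^*$ in Theorem~\ref{thm:universal} cannot be replaced by $1/(10w)$, already for $n=1$.
\end{ex}

\end{document}
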